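\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=0.8in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf x}
\newcommand{\ett}{\mathbf 1}
\newcommand{\mcA}{\mathcal A}
\newcommand{\mcF}{\mathcal F}
\newcommand{\mcH}{\mathcal H}
\newcommand{\mcR}{\mathcal R}
\newcommand{\mcT}{\mathcal T}
\newcommand{\mcU}{\mathcal U}
\newcommand{\mcV}{\mathcal V}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Critical Dimensions for the Nonlinear Snell Envelope Representation\\ in Controller-Stopper Games with Controlled Covariance}
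\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Perninge represented the value of a controller-stopper game as a nonlinear Snell envelope of BSDEs with constrained jumps, for stopping rewards that are continuous in the state. We ask on how large a set of states such a reward can be altered before the representation fails. Our state is a uniformly elliptic martingale in $\R^d$ whose covariance depends only on the control and is not merely rescaled by it.

For general Borel sets the threshold is Hausdorff dimension $d-2$: at this dimension there is a game with value $0$ and envelope $1$. For closed sets, when $d=2$ or the family of covariances is rotation invariant, the exact threshold is a strictly larger number, which is also the least dimension of a compact set that the controller cannot avoid. It equals $d-1-\kappa$ if the controller multiplies the variance in one direction of her choice by $\kappa<1$. It equals $1/2$ if she chooses the correlation of two Brownian motions in $\{-1/2,1/2\}$.
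\end{abstract}

\section{Introduction}
In the game studied here, a controller steers the covariance of the martingale
\begin{align}\label{eq:state}
X^{x,u}_t=x+\int_0^t\sigma(u_s)dW_s
\end{align}
in $\R^d$, $d\geq2$, and a stopper chooses a time $\tau\leq T$. The controller then pays the stopper, on average,
\begin{align*}
J(x,\psi;u,\tau):=\E\Big[\psi(\tau,X^{x,u})+\int_0^\tau f(s,X^{x,u},u_s)ds\Big].
\end{align*}
In the notation of \cite{P1}, the two values of the game are
\begin{align*}
\underline v(x;\psi):=\inf_{u\in\mcU}\sup_{\tau\in\mcT}J(x,\psi;u,\tau),\qquad
\bar v(x;\psi):=\sup_{\tau^S\in\mcT^S}\inf_{u\in\mcU}J(x,\psi;u,\tau^S(u)),
\end{align*}
where $\mcT^S$ is the set of non-anticipative stopping strategies. Note that $\bar v\leq\underline v$.

For a much wider class of dynamics, Perninge \cite{P1} proved that
\begin{align}\label{eq:rep}
\underline v(x;\psi)=\bar v(x;\psi)=Y(x;\psi),\qquad\text{where }Y(x;\psi):=\sup_{\tau\in\mcT^\mcR}Y^{\tau}_0.
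\end{align}
Here the control is replaced by a pure jump process, and $Y^\tau$ is the maximal solution of a backward SDE (BSDE) with constrained jumps and horizon $\tau$. One advance of \cite{P1} is that the barrier $\psi$ may jump in time. It must still be continuous in the state, and we examine how far this can be relaxed.

The two sides of \eqref{eq:rep} react differently to small sets. The envelope is built from measures dominated by a single one, under which the state hits sets of positive capacity much as Brownian motion does. The original controller can dodge larger sets by damping the noise in their direction. We determine how much larger they can be, and when the envelope is able to follow.

\medskip
\textbf{Related literature} Controller-stopper games with controlled volatility are studied under continuity assumptions in \cite{BH,BY,NZ}. Control randomization was developed for control problems in \cite{KP,FP} and for Markovian games in \cite{CCP}. The companion paper \cite{P2} extends \cite{P1} to feedback stopping rules and keeps continuity in the state. It has long been known that a uniformly elliptic diffusion can have a singular law at a fixed time \cite{FK}. Our examples concern instead the sets visited by the whole path, and their barriers do not depend on time.

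Avoiding a compact set is related to removing it for bounded subsolutions of a Bellman equation. For such convex inequalities, Harvey and Lawson \cite[Section 12]{HL} remove closed sets of locally finite $(d-2)$-dimensional measure, as in the linear theory. We are not aware of an earlier determination of the sharp dimension for a nonlinear uniformly elliptic Bellman operator.

Several of our tools are borrowed. The energy estimate in Lemma~\ref{lem:avoid} is Serrin's argument for quasilinear equations \cite{Serrin}, and the link between the $p$-Laplacian and direction-dependent noise is familiar from \cite{PS}. Fundamental solutions come from Armstrong, Sirakov and Smart \cite{ASS}. Building an unavoidable set by repeatedly replacing balls with many smaller ones follows Hansen and Netuka \cite{HN}, who treat linear potential theories. The balance between the size and spacing of the holes is of the kind found in homogenization \cite{CM}.

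\medskip
\textbf{Contribution} We work with \eqref{eq:state}, with uniformly elliptic covariances that are not all proportional, and with bounded barriers that agree with a uniformly continuous one outside a set $E$ of states. We show that \eqref{eq:rep} survives when $\dim E<d-2$ and can fail completely when $\dim E=d-2$. For every planar game of this kind, and every rotation invariant one, we find a number $d_*\in(d-2,d-1)$ such that \eqref{eq:rep} survives for closed $E$ of finite $d_*$-dimensional measure. This is sharp for every finer Hausdorff gauge. The construction also gives a counterexample whose barrier is lower semicontinuous and smooth outside a Cantor set.

\medskip
\textbf{Outline} Section~\ref{sec:prel} fixes the setting and states the results we quote. Section~\ref{sec:main} contains Theorem~\ref{thm:main} and the computation of $d_*$. The theorem is proved in Section~\ref{sec:proof}.

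\section{Preliminaries}\label{sec:prel}
\subsection{Probabilistic setup}
Let $W$ be a $d$-dimensional Brownian motion and $U\subset\R^d$ a compact set. Let $\mu$ be an independent Poisson random measure on $\R_+\times U$ with intensity $dt\,\lambda(de)$, where $\lambda$ is finite and has full support. The augmented filtrations of $W$ and of $(W,\mu)$ are $\mathbb F$ and $\mathbb F^\mcR$. All processes are defined on $\R_+$, although the game ends by time $T$.

The randomized control $I$ starts at some $\beta_0\in U$ and jumps to the successive marks of $\mu$. The randomized state is $X^x:=x+\int_0^\cdot\sigma(I_s)dW_s$. Let $\mcV$ be the set of bounded nonnegative $\mathbb F^\mcR$-predictable fields $\nu_t(e)$. For $\nu\in\mcV$, let $\Prob^\nu\ll\Prob$ be the Girsanov transform under which $\mu$ has intensity $\nu_t(e)dt\,\lambda(de)$ on $[0,T]$. Under $\Prob^\nu$, $W$ is still a Brownian motion. The dual formula for constrained BSDEs \cite{KP,FP} turns the envelope into
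\begin{align}\label{eq:Y}
Y(x;\psi)=\sup_{\tau\in\mcT^\mcR}\inf_{\nu\in\mcV}\E^\nu\Big[\psi(\tau,X^x)+\int_0^\tau f(s,X^x,I_s)ds\Big],
\end{align}
and we take \eqref{eq:Y} as its definition.

\subsection{Notations}
\begin{itemize}
\item $\mcU$ is the set of $U$-valued $\mathbb F$-progressive processes, with the pseudo-metric $\rho(u,u'):=\E\int_0^T|u_s-u'_s|ds$. A \emph{step control} changes value only at finitely many deterministic times.
\item $\mcT$ and $\mcT^\mcR$ are the $[0,T]$-valued stopping times of $\mathbb F$ and $\mathbb F^\mcR$. A map $\tau^S:\mcU\to\mcT$ belongs to $\mcT^S$ if $\{\tau^S(u)\leq s\}=\{\tau^S(u')\leq s\}$ a.s.\ whenever $u=u'$ a.e.\ on $[0,s]\times\Omega$.
\item $\Lambda:=[0,T]\times C([0,T];\R^d)$ carries the pseudo-metric $\mathbf d_\Lambda[(t,\bx),(t',\bx')]:=|t-t'|+\|\bx(\cdot\wedge t)-\bx'(\cdot\wedge t')\|_\infty$.
\item A \emph{controlled martingale} is a process $X_0+\int_0^\cdot\sigma(u_s)dW_s$ on any filtered space carrying a Brownian motion, with $u$ progressive and $U$-valued. Examples are $X^{x,u}$ under $\Prob$ and $X^x$ under $\Prob^\nu$. The class is stable under translation, Brownian scaling and restarting at stopping times.
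\item For closed $K$, we set $\theta_K=\theta_K(X):=\inf\{t\geq0:X_t\in K\}$. Given $x$, a control $u$ \emph{avoids} $E$ if, almost surely, $X^{x,u}_t\notin E$ for all $t\in[0,T]$.
\item $\mcH^s$ and $\mcH^g$ are Hausdorff measures, $\dim$ is Hausdorff dimension and $|G|$ is Lebesgue measure. Positive constants $c,C$ may change from line to line.
\end{itemize}

\subsection{Assumptions}
The following holds throughout.
\begin{ass}\label{ass}
\begin{enumerate}[i)]
\item The map $\sigma:U\to\R^{d\times d}$ is continuous, and $A:=\sigma\sigma^\top$ satisfies $\underline a\,\Id\leq A\leq\bar a\,\Id$ with $\underline a>0$.
\item The matrices $A(b)$, $b\in U$, are not all multiples of one matrix.
\item The running cost $f:\Lambda\times U\to\R$ is bounded and uniformly continuous.
\end{enumerate}
\end{ass}
Condition ii) excludes the case where the controller only changes the clock. We write $\mcA$ for the closed convex cone generated by $A(U)$.

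A \emph{barrier} is a bounded Borel function on $(\Lambda,\mathbf d_\Lambda)$. It is \emph{regular} if it is uniformly continuous. A function $\psi$ on $\R^d$ is identified with the barrier $(t,\bx)\mapsto\psi(\bx(t))$.

\subsection{Preliminary estimates}
We use \cite{P1} only in the following special case, and only for our positive results.
\begin{thm}[{\cite[Theorem 3.1]{P1}}]\label{thm:P}
If $\psi_0$ is regular, then $\underline v(x;\psi_0)=\bar v(x;\psi_0)=Y(x;\psi_0)$ for all $x$.
\end{thm}
We denote this common value by $v(x;\psi_0)$. The next result is \cite[Theorem 3]{ASS}, combined with the Evans--Krylov theorem \cite[Theorem 6.6]{CC}.
\begin{thm}\label{thm:ASS}
There are a unique $\alpha>-1$, called the scaling exponent, and a function $\Phi\in C^2(\R^d\setminus\{0\})$ such that
\begin{align}\label{eq:bellman}
\min_{b\in U}\tr(A(b)D^2\Phi)=0\quad\text{on }\R^d\setminus\{0\}
\end{align}
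and one of the following holds: $\alpha\neq0$, $\alpha\Phi>0$ and $\Phi(tx)=t^{-\alpha}\Phi(x)$ for $t>0$; or $\alpha=0$ and $\Phi(tx)=\Phi(x)-\log t$ for $t>0$.
\end{thm}

\begin{prop}\label{prop:est}
\begin{enumerate}[a)]
\item There is a $C$ such that, for every controlled martingale $X$ and Borel set $G$,
\begin{align}\label{eq:krylov}
\E\int_0^T\ett_G(X_t)dt\leq C|G|^{1/d}.
\end{align}
The mean exit time of $X$ from a ball of radius $R$ is at most $R^2/(d\underline a)$.
\item The space $(\mcU,\rho)$ is complete, and step controls are dense in it.
\item If $\psi_0$ is regular, then $u\mapsto\sup_\tau J(x,\psi_0;u,\tau)$ is continuous. If $K$ is closed, then $u\mapsto\Prob(\theta_K(X^{x,u})\leq T)$ is upper semicontinuous.
\end{enumerate}
\end{prop}
\begin{proof}
Inequality \eqref{eq:krylov} is Krylov's estimate \cite[Section 2.3]{Krylov}. The exit time bound follows from It\^o's formula for the squared distance to the centre. Part b) is standard; see \cite[Section 3.2]{Krylov} for density. If $\rho(u^n,u)\to0$, then Doob's inequality gives $\E\sup_{t\leq T}|X^{x,u^n}_t-X^{x,u}_t|^2\to0$. This proves the first claim in c). The second follows from the portmanteau theorem, since the paths that meet $K$ during $[0,T]$ form a closed set.
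\end{proof}

\begin{rem}\label{rem:rect}
Except when quoting Theorem~\ref{thm:P}, we never use that $W$ and $U$ have the same dimension as the state. The auxiliary results below therefore apply also to a projection $\pi X$, whose covariances are $\pi A(b)\pi^\top$.
\end{rem}

\section{Critical dimensions for the dual representation}\label{sec:main}
\begin{defn}
Let $E\subset\R^d$ be Borel. A barrier $\psi$ is an \emph{$E$-modification} of $\psi_0$ if $\psi(t,\bx)=\psi_0(t,\bx)$ whenever $\bx(t)\notin E$. We call $E$ \emph{negligible for the game} if
\[
\underline v(x;\psi)=\bar v(x;\psi)=v(x;\psi_0)
\]
for every $f$, every regular $\psi_0$, every $E$-modification $\psi$ of $\psi_0$ and every $x\notin E$. We call $E$ \emph{negligible for the envelope} if $Y(x;\psi)=v(x;\psi_0)$ for all such data.
\end{defn}
If $E$ is negligible for both, then \eqref{eq:rep} extends to all $E$-modifications of regular barriers, for $x\notin E$. We define an \emph{index} $\kappa$ in two cases.
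\begin{itemize}
\item[(R)] The cone $\mcA$ is invariant under conjugation by orthogonal matrices. Then
\[
\kappa:=\min_{b\in U,\,|e|=1}\frac{(d-1)\,e^\top A(b)e}{\tr A(b)-e^\top A(b)e}.
\]
\item[(P)] The game is planar, $d=2$. Then $\kappa:=1/(1+\alpha)$, where $\alpha$ is the scaling exponent.
\end{itemize}
Proposition~\ref{prop:index} shows that $0<\kappa<1$ and that the definitions agree when both apply. We set
\[
d_*:=d-1-\kappa.
\]

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass} hold.
\begin{enumerate}[i)]
\item Every Borel set of dimension less than $d-2$ is negligible for the game and for the envelope. There is a $\sigma$-compact set $E$ of dimension $d-2$ such that, with $f=0$,
\[
\underline v(x;\ett_E)=\bar v(x;\ett_E)=0\quad\text{and}\quad Y(x;\ett_E)=1,\qquad\forall x\notin E.
\]
\item Assume (R) or (P). Every countable union of compact sets of finite $\mcH^{d_*}$-measure is negligible for the game. If the union is closed, it is also negligible for the envelope.
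\item Assume (R) or (P), and let $f=0$. Let $\eps\in(0,1)$, and let $g$ be a Hausdorff gauge with $g(r)=o(r^{d_*})$ as $r\to0$. There are compact sets $K\subset N$ of dimension $d_*$, with $\mcH^g(N)=0$, and a ball $B$ around the origin, disjoint from $N$, such that for all $x\in B$,
\begin{gather}
\bar v(x;\ett_K)\geq1-\eps,\label{eq:K}\\
\underline v(x;\ett_{N\setminus K})=\bar v(x;\ett_{N\setminus K})=0,\qquad Y(x;\ett_{N\setminus K})\geq1-\eps.\label{eq:NK}
\end{gather}
There is also a lower semicontinuous $\psi:\R^d\to[0,1]$, smooth outside $K$, with $\underline v(0;\psi)\leq\eps$ and $Y(0;\psi)\geq1-\eps$.
\end{enumerate}
\end{thm}

The indicators in iii) are $N$-modifications of the zero barrier. Thus both conclusions of ii) break down at dimension $d_*$: the value can change, by \eqref{eq:K}, and the representation can fail, by \eqref{eq:NK}.

\begin{rem}
Exchanging the supremum and infimum in \eqref{eq:Y}, or bounding $\nu$ as in the penalization scheme, can only increase $Y$. Nor does another randomizing process help. The counterexamples use only that $I$ is independent of $W$ under $\Prob$, and that the measures $\Prob^\nu\ll\Prob$ keep $W$ a Brownian motion.
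\end{rem}

\begin{rem}
We do not determine the threshold for closed sets when $d\geq3$ and (R) fails. Also, part ii) concerns modifications of a regular barrier. It makes no claim about barriers that are continuous outside a small closed set but have no continuous extension to it.
\end{rem}

\subsection{The index}
The threshold is exact because two different objects exist with the same $\kappa$. A subsolution $\Phi$ limits how well one ball can be avoided. A vector field $F$ puts the Bellman inequality in divergence form, which lets us handle all parts of a set at once.

\begin{prop}\label{prop:index}
Assume (R) or (P). Then $0<\kappa<1$, and the scaling exponent is $\alpha=(d-1)/\kappa-1>0$. Moreover, there is an $F:\R^d\to\R^d$, positively homogeneous of degree $\kappa$ and locally Lipschitz outside the origin, such that
\begin{align}\label{eq:F}
F(\xi)\cdot\xi>0\quad\text{for }\xi\neq0,\qquad DF+DF^\top\in\mcA\quad\text{a.e.}
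\end{align}
\end{prop}
\begin{proof}
\textbf{Case (R).} Some $A(b)$ is not a multiple of $\Id$, and its lowest eigenvector shows that $\kappa<1$. With $\alpha=(d-1)/\kappa-1$ and $e=x/|x|$,
\[
\tr(AD^2|x|^{-\alpha})=\alpha|x|^{-\alpha-2}\Big(\frac{d-1}{\kappa}e^\top Ae-(\tr A-e^\top Ae)\Big).
\]
This is nonnegative for all $A\in\mcA$. Take a minimizing pair $(b,e)$ in the definition of $\kappa$, and average $A(b)$ over the orthogonal maps fixing $e$. The result is a positive multiple of $\Id-(1-\kappa)ee^\top$. By invariance, this matrix lies in $\mcA$ for every unit vector $e$. It makes the last display vanish, so $|x|^{-\alpha}$ solves \eqref{eq:bellman}. Finally, $F(\xi)=|\xi|^{\kappa-1}\xi$ satisfies $DF(re)=r^{\kappa-1}(\Id-(1-\kappa)ee^\top)$.

\smallskip
\textbf{Case (P), Step 1: $\alpha>0$.} For each $b$, the function $\Phi_b(x):=\Phi(A(b)^{1/2}x)$ is subharmonic outside the origin. If $\alpha<0$, its circular mean is $-cr^{|\alpha|}$, which is strictly superharmonic. This is impossible. If $\alpha=0$, then $\Phi_b+\log r$ is a convex periodic function of the angle, hence constant. Thus $\Phi(x)+\frac12\log(x^\top A(b)^{-1}x)$ is constant in $x$ for every $b$, contrary to Assumption~\ref{ass}.ii). So $\alpha>0$, $\Phi>0$ and $\kappa<1$.

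\smallskip
\textbf{Step 2: A Riccati equation.} Write $H=D^2\Phi(x)$. Homogeneity gives $x\cdot\nabla\Phi=-\alpha\Phi$ and $Hx=-(\alpha+1)\nabla\Phi$. Hence $x^\top Hx>0$, and $\xi^\top Hx=0$ for a nonzero tangent $\xi$ to the level curve through $x$. By \eqref{eq:bellman}, $H$ is indefinite, so $\xi^\top H\xi<0$. The closed star-shaped $C^2$ curve $\{\Phi=1\}$ therefore has nonvanishing curvature.

Parametrize this curve as $x(\phi)$, where $e=(\cos\phi,\sin\phi)$ is the outer normal. Let $h:=x\cdot e>0$ be its support function and $y:=h'/h$. Then
\[
x=he+h'e',\qquad x'=\varrho e',\qquad\varrho:=h+h''>0,\qquad\nabla\Phi(x)=-\alpha e/h.
\]
The identities $Hx=\alpha(\alpha+1)e/h$ and $Hx'=-\alpha(e'-ye)/h$ determine $H$ on the curve:
\[
H=\frac{\alpha}{h\varrho}\Big(\frac{\varrho}{\kappa h}ee^\top-(e'-ye)(e'-ye)^\top\Big).
\]
Choose a periodic Borel map $\phi\mapsto A_\phi\in A(U)$ with $\tr(A_\phi H)=0$, and put
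\[
a_{12}:=\frac{e^\top A_\phi e'}{e^\top A_\phi e},\qquad a_{22}:=\frac{(e')^\top A_\phi e'}{e^\top A_\phi e}.
\]
Since $\varrho/h=1+y'+y^2$, we obtain
\begin{align}\label{eq:riccati}
y'+2\kappa a_{12}y+(1-\kappa)y^2=\kappa a_{22}-1.
\end{align}

\smallskip
\textbf{Step 3: The field.} Let $\gamma:=2\kappa a_{12}+(1-\kappa)y$. For a suitable $s\in\{-1,0,1\}$ and $S:=sh^{\kappa-1}$, the equation
\[
P'=\gamma P+(1-\kappa)S
\]
has a positive periodic Lipschitz solution. Indeed, if $\gamma$ has mean zero, take $s=0$ and $P=\exp\int_0^\phi\gamma$. If its mean is negative, take $s=1$ and
\[
P(\phi)=(1-\kappa)\int_{-\infty}^\phi\exp\Big(\int_r^\phi\gamma\Big)h(r)^{\kappa-1}dr.
\]
If its mean is positive, take $s=-1$ and integrate over $(\phi,\infty)$ instead.

Set $Q:=yP+S$. From $S'=-(1-\kappa)yS$ and \eqref{eq:riccati} we get, a.e.,
\[
P'=2\kappa a_{12}P+(1-\kappa)Q,\qquad Q'=(\kappa a_{22}-1)P.
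\]
Define $F(re):=r^\kappa(Pe+Qe')$, so that $F(e)\cdot e=P>0$. On the unit circle,
\[
DF\,e=\kappa(Pe+Qe'),\qquad DF\,e'=(P'-Q)e+(P+Q')e'.
\]
In the basis $(e,e')$, the symmetric part of $DF$ is therefore $\kappa P\left(\begin{smallmatrix}1&a_{12}\\a_{12}&a_{22}\end{smallmatrix}\right)$, a positive multiple of $A_\phi$.
\end{proof}

\begin{exa}
Let $0<\kappa<1$, let $U$ be the unit sphere and let $\sigma(b)=\Id-(1-\sqrt\kappa)bb^\top$. Then (R) holds with index $\kappa$. The index is the same if all covariances between $\kappa\,\Id$ and $\Id$ are available.
\end{exa}

\begin{exa}
Let $d=2$, and let the controller choose between unit variances with correlation $\cos2\omega$ or $-\cos2\omega$, where $0<\omega<\pi/4$. After rotation and scaling, the covariances are $\mathrm{diag}(\sin^2\omega,\cos^2\omega)$ and $\mathrm{diag}(\cos^2\omega,\sin^2\omega)$. Put
\[
\alpha=\frac{\pi}{2\omega}-2,\qquad z=\frac{x_1}{\sin\omega}+i\frac{x_2}{\cos\omega},\qquad\Phi=\operatorname{Re}z^{-\alpha}\quad\text{on }\{|x_2|\leq x_1\}.
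\]
In this sector $|\arg z|\leq\omega$, so $\Phi>0$ and
\[
\sin^2\omega\,\Phi_{11}=-\cos^2\omega\,\Phi_{22}=\alpha(\alpha+1)\operatorname{Re}z^{-\alpha-2}\geq0.
\]
Hence \eqref{eq:bellman} holds there. The normal derivative on the diagonals is a multiple of $\cos((\alpha+2)\omega)=0$, so reflection extends $\Phi$ to a $C^2$ solution on $\R^2\setminus\{0\}$. Consequently
\[
d_*=\frac{\alpha}{1+\alpha}=\frac{\pi-4\omega}{\pi-2\omega}.
\]
For correlations $\pm1/2$ we have $\omega=\pi/6$ and $d_*=1/2$.
\end{exa}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
In Sections~\ref{sec:avoid} and~\ref{sec:sieve} we assume (R) or (P).

\subsection{Sets that the controller can avoid}\label{sec:avoid}
Each control agrees a.e.\ with a predictable functional of $W$. To \emph{restart} it at a stopping time $S$ means to apply this functional to $W_{S+\cdot}-W_S$.

\begin{lem}\label{lem:avoid}
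Let $K$ be compact with $\mcH^{d_*}(K)<\infty$. There is a sequence $(u^j)$ in $\mcU$ such that
\[
\inf_j\Prob(\theta_K(X^{x,u^j})\leq T)=0,\qquad\forall x\notin K.
\]
\end{lem}
\begin{proof}
Let $w_u(x):=\E\exp(-\theta_K(X^{x,u}))$ and $w:=\inf_uw_u$. Hitting times of closed sets are lower semicontinuous in the path, so each $w_u$ is upper semicontinuous. Lindel\"of's theorem, applied to the open sets $\{w_u<q\}$ for each rational $q$, gives a sequence with $w=\inf_jw_{u^j}$. Also $0\leq w\leq1$, and $w(x)\to0$ as $|x|\to\infty$. It suffices to show that $w=0$ outside $K$.

\smallskip
\textbf{Step 1: A differential inequality.} Use a constant $b\in U$ until time $t$, and then restart the first $u^j$ that is optimal at $X_t$ up to a given tolerance. Letting the tolerance vanish gives
\begin{align}\label{eq:submean}
w(x)\leq\E w(x+\sigma(b)W_t)+\Prob\Big(\sup_{s\leq t}|\sigma(b)W_s|\geq\dist(x,K)\Big).
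\end{align}
Let $w^\eps$ be a mollification of $w$ of radius $\eps$, and let $O_\eps:=\{\dist(\cdot,K)>2\eps\}$. Averaging \eqref{eq:submean} gives $w^\eps(x)\leq\E w^\eps(x+\sigma(b)W_t)+o(t)$ on $O_\eps$. Hence $\tr(AD^2w^\eps)\geq0$ on $O_\eps$ for all $A\in\mcA$.

The field $F$ of Proposition~\ref{prop:index} is continuous and belongs to $W^{1,1}_{\rm loc}$. By \eqref{eq:F}, its mollifications $F_n$ satisfy $DF_n+DF_n^\top\in\mcA$, so
\[
\operatorname{div}F_n(\nabla w^\eps)=\tr(DF_n(\nabla w^\eps)D^2w^\eps)\geq0\quad\text{on }O_\eps.
\]
Letting $n\to\infty$, we get
\begin{align}\label{eq:weak}
\int F(\nabla w^\eps)\cdot\nabla\varphi\leq0
\end{align}
for every Lipschitz $\varphi\geq0$ with compact support in $O_\eps$.

\smallskip
\textbf{Step 2: An energy estimate.} Put $p:=1+\kappa$, so that $1<p<d$ and $d-p=d_*$. Let $\zeta:\R^d\to[0,1]$ be Lipschitz, compactly supported and equal to $1$ near $K$. Set $\eta:=1-\zeta$ and $z:=(w^\eps-\delta)^+$, where $\delta>0$. For small $\eps$ we may take $\varphi=\eta^pz$ in \eqref{eq:weak}. Since $F(\xi)\cdot\xi\geq c|\xi|^p$, $|F(\xi)|\leq C|\xi|^{p-1}$ and $z\leq1$,
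\[
\int\eta^p|\nabla z|^p\leq C\int(\eta|\nabla z|)^{p-1}|\nabla\zeta|.
\]
H\"older's inequality gives $\|\eta\nabla z\|_p\leq C\|\nabla\zeta\|_p$. With $p^*=dp/(d-p)$, the Sobolev inequality then yields
\[
\|z\|_{p^*}\leq\|\eta z\|_{p^*}+\|\zeta\|_{p^*}\leq C\|\nabla\zeta\|_p.
\]
The constant does not depend on $\delta,\eps,\zeta$, so $\|w\|_{p^*}\leq C\|\nabla\zeta\|_p$ by Fatou's lemma.

For $1<p<d$, a set of finite $\mcH^{d-p}$-measure has zero $p$-capacity \cite[Section 4.7.2]{EG}. This means that $\inf_\zeta\|\nabla\zeta\|_p=0$, so $w=0$ a.e. The first term on the right of \eqref{eq:submean} now vanishes, and $t\to0$ gives $w(x)=0$ for every $x\notin K$.
\end{proof}

The controller must avoid the set without losing sight of her other costs. In fact a generic control does so.

\begin{prop}\label{prop:generic}
Let $E$ be a countable union of compact sets of finite $\mcH^{d_*}$-measure, and let $x\notin E$. The controls that avoid $E$ form a dense $G_\delta$ subset of $(\mcU,\rho)$.
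\end{prop}
\begin{proof}
Let $K$ be one of the compact sets and $\eps>0$. By Proposition~\ref{prop:est}, the set $\{u:\Prob(\theta_K(X^{x,u})\leq T)<\eps\}$ is open. By Baire's theorem it suffices to show that it is dense.

Fix $u\in\mcU$, $0<r<\dist(x,K)$ and $\delta>0$. We define a control $u'$, with state $X'$, recursively. Follow $u$ until $\dist(X',K)=r$. Then restart the first $u^j$ of Lemma~\ref{lem:avoid} whose probability of hitting $K$ within time $T$, from the current position, is below $\delta$. Keep it until $\dist(X',K)=2r$, then return to $u$ and repeat.

Let $n$ be the number of restarts by time $T$. The state moves by at least $r$ between a restart and the following return to $u$. Orthogonality of martingale increments thus gives $r^2\E[n-1]\leq d\bar aT$. The same bound on longer horizons shows that the recursion does not explode. Since $K$ can be hit only while a restarted control is in use,
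\[
\Prob(\theta_K(X')\leq T)\leq\delta(1+d\bar aT/r^2).
\]
Moreover $u'=u$ whenever $\dist(X',K)>2r$, so \eqref{eq:krylov} gives
\[
\rho(u,u')\leq C\,|\{\dist(\cdot,K)\leq2r\}|^{1/d}.
\]
As $|K|=0$, we conclude by choosing first $r$ and then $\delta$ small.
\end{proof}

\subsection{A set that no controller can avoid}\label{sec:sieve}
Let $\Sigma:=\{1/2<|y|<3/2\}$. For $0<\ell<1$, let $Z_\ell$ be a maximal $\ell$-separated subset of the unit sphere. It has at most $C\ell^{1-d}$ points. We place small spheres around these points. Each is easy to miss, but the state returns to the unit sphere many times before leaving $\Sigma$.

\begin{lem}\label{lem:sieve}
There are $C_1>0$ and $\ell_0\in(0,1/8]$ with the following property. Let $0<r<\ell\leq\ell_0$, and let $X$ be a controlled martingale with $|X_0|=1$. Conditionally on $\mcF_0$, the probability that $X$ leaves $\Sigma$ before meeting $\bigcup_{z\in Z_\ell}\partial B(z,r)$ is at most $C_1\ell^{1+\alpha}r^{-\alpha}$.
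\end{lem}
\begin{proof}
Let $0<m\leq\Phi\leq M$ on the unit sphere. Choose $L\geq2$ with $ML^{-\alpha}\leq m/2$, and set $\ell_0:=1/(4L)$.

We divide time into rounds, each starting on the unit sphere. At the start of a round choose $z\in Z_\ell$ within distance $\ell$ of the state, and wait until $|X-z|\in\{r,L\ell\}$. During this time $X$ stays in $\Sigma$. Call the round successful if the value reached is $r$. Success is certain if the initial distance is at most $r$. Otherwise the stopped process $\Phi(X-z)$ is a bounded submartingale by \eqref{eq:bellman}, and the conditional probability $q'$ of success satisfies
\[
m\ell^{-\alpha}\leq q'Mr^{-\alpha}+M(L\ell)^{-\alpha}.
\]
In either case $q'\geq q:=\frac{m}{2M}(r/\ell)^\alpha$.

After a failure, wait until $X$ returns to the unit sphere, which starts the next round, or leaves $\Sigma$. Let $G(y):=1-|y|^2$ for $|y|\leq1$ and $G(y):=1-|y|^{-d\bar a/\underline a}$ for $|y|\geq1$. By It\^o's formula, $G(X)$ is a nonnegative supermartingale during this wait. It starts below $C\ell$, and $G\geq c$ on $\partial\Sigma$. So the conditional probability of leaving $\Sigma$ in a given round is at most $C\ell$.

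Every round ends a.s., and round $i$ takes place with probability at most $(1-q)^{i-1}$. Summing over $i$ gives the bound $C\ell/q$.
\end{proof}

We now iterate the lemma. Fix $\eps$ and $g$ as in Theorem~\ref{thm:main}.iii). Enlarging $g$ if necessary, assume that $g(r)\geq r^{d_*}/\log(1/r)$ for small $r$. Choose $R_0>0$ with $4R_0^2/(d\underline aT)\leq\eps/2$, and set $B:=\bar B(0,R_0/2)$ and $Z^0:=\{0\}$. Given $\ell_k\leq\ell_0$, define for $k\geq1$
\[
\eps_k:=\eps2^{-k-1},\qquad r_k:=(C_1/\eps_k)^{1/\alpha}\ell_k^{1+1/\alpha},\qquad R_k:=r_kR_{k-1},\qquad Z^k:=Z^{k-1}+R_{k-1}Z_{\ell_k}.
\]
The relation $\alpha=(d-1)/\kappa-1$ gives $d_*(1+1/\alpha)=d-1$. Therefore
\[
\#Z^k\,R_k^{d_*}\leq C\,\#Z^{k-1}R_{k-1}^{d_*}(C_1/\eps_k)^{d_*/\alpha},
\]
and the right-hand side does not depend on $\ell_k$. Since $g(r)=o(r^{d_*})$, we can choose the $\ell_k$ successively so small that
\begin{align}\label{eq:choice}
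r_k\leq\ell_k/10,\qquad\#Z^k\,g(4R_k)\leq1/k.
\end{align}
The balls $\bar B(z',4R_k)$, $z'\in Z^k$, are then disjoint. Each lies in the shell $z+R_{k-1}\Sigma$ around its parent $z\in Z^{k-1}$. Set
\[
K_k:=\bigcup_{z\in Z^k}\bar B(z,2R_k),\qquad K:=\bigcap_{k\geq0}K_k.
\]
The sets $K_k$ decrease, and $K\subset R_0\Sigma$ is disjoint from $B$.

\begin{prop}\label{prop:K}
We have $\mcH^g(K)=0$ and $\dim K=d_*$. Every controlled martingale started in $B$ satisfies $\Prob(\theta_K\leq T)\geq1-\eps$.
\end{prop}
\begin{proof}
The process meets $\partial B(0,R_0)$ almost surely. Suppose it has reached a sphere $\partial B(z,R_{k-1})$ with $z\in Z^{k-1}$. By Lemma~\ref{lem:sieve} and scaling, it meets a sphere of generation $k$ before leaving $z+R_{k-1}\Sigma$, except with conditional probability at most $\eps_k$.

With probability at least $1-\eps/2$, this happens for every $k$. The successive hitting times then increase and are bounded by the exit time from $B(0,2R_0)$. At their limit the process lies in $K$. By Proposition~\ref{prop:est}.a), the exit time exceeds $T$ with probability at most $\eps/2$. This proves the hitting estimate.

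By \eqref{eq:choice}, $\mcH^g(K)=0$, and hence $\dim K\leq d_*$. The hitting estimate and Lemma~\ref{lem:avoid} rule out a smaller dimension.
\end{proof}

\subsection{Sets that the randomized state meets}
The next lemma is the classical second moment bound, in a form that is uniform over paths of $I$. It does not need (R) or (P).

\begin{lem}\label{lem:gauss}
There are a nonempty closed set $\Theta\subset\R^d$ with $\dim\Theta\leq d-2$ and constants $c_0,L_0>0$ such that, for all $x$, all $s>0$ and every $\mathbb F^\mcR$-stopping time $S$,
\[
\Prob\Big(X^x\text{ meets }s\Theta\text{ during }[S,S+2s^2],\ \sup_{t\leq2s^2}|X^x_{S+t}-X^x_S|\leq L_0s\,\Big|\,\mcF^\mcR_S\Big)\geq c_0\quad\text{on }\{S<\infty\}.
\]
\end{lem}
\begin{proof}
Let $\Gamma(r):=r^{2-d}$ if $d\geq3$ and $\Gamma(r):=\log(2/r)$ if $d=2$. Choose lengths $l_k$ with $l_0=1$, $\sup_kl_{k+1}/l_k<1/2$, and $\Gamma(l_k)=2^{dk}/k^2$ for large $k$. Let $\mathcal C\subset[0,1]^d$ be the corner Cantor set whose $k$th generation consists of $2^{dk}$ cubes of side $l_k$. These covers show that $\dim\mathcal C\leq d-2$. Its natural probability measure $m$ satisfies
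\[
\iint\Gamma(|y-z|)m(dy)m(dz)\leq C\sum_k2^{-dk}\Gamma(l_k)<\infty.
\]
Put $\Theta:=\mathbb Z^d+\mathcal C$.

Condition on $\mcF^\mcR_S$ and on the whole path of $I$. After scaling and an integer translation, it suffices to treat $X_t=y_0+\int_0^t\sigma(b_r)dW_r$, with $y_0\in[0,1]^d$ and $b$ deterministic. This process has independent Gaussian increments. An increment over time $t$ has density between $cp_{\underline at}$ and $Cp_{\bar at}$, where $p_t$ is the heat kernel.

Let $m_\delta$ be a mollification of $m$ of radius $\delta<1$, and let $\Xi:=\int_1^2m_\delta(X_t)dt$. Then $\E\Xi\geq c$. With $G:=\int_0^2p_{\bar at}\,dt$, we also have
\[
\E\Xi^2\leq C\iint G(y-z)m_\delta(y)m_\delta(z)\,dy\,dz\leq C\iint G(y-z)m(dy)m(dz)\leq C.
\]
The second inequality holds because $G$ has nonnegative Fourier transform. The third holds because $G(y)\leq C\Gamma(|y|)$ for $|y|\leq\sqrt d$. Thus $\Prob(\Xi>0)\geq(\E\Xi)^2/\E\Xi^2\geq2c_0$, for some $c_0>0$ independent of $\delta$, $y_0$ and $b$.

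Letting $\delta\to0$ shows that $X$ meets $\mathcal C$ by time $2$ with probability at least $2c_0$. Finally, Doob's inequality gives an $L_0$ with $\Prob(\sup_{t\leq2}|X_t-y_0|>L_0)\leq c_0$.
\end{proof}

Under (R) or (P), we use $\Theta$ to surround the set $K$ of Section~\ref{sec:sieve} with thin screens. For $k\geq1$ let
\[
D_k:=\frac{R_k}{2L_0}\Theta\ \cap\bigcup_{z\in Z^k}\Big\{\tfrac52R_k\leq|y-z|\leq\tfrac72R_k\Big\},\qquad N:=K\cup\bigcup_{k\geq1}D_k.
\]
Each $D_k$ is a compact subset of $K_{k-1}\setminus K_k$. Hence $N$ is compact and $N\setminus K=\bigcup_kD_k$. Also $N\subset R_0\Sigma$ is disjoint from $B$. Since $\dim D_k\leq d-2<d_*$, we have $\mcH^g(N)=0$ and $\dim N=d_*$.

\begin{lem}\label{lem:screen}
For $x\in B$, we have $\Prob(\theta_N(X^x)<\infty,\ X^x_{\theta_N}\in K)=0$.
\end{lem}
\begin{proof}
Let $S_k$ be the first time $X^x$ enters $\bigcup_{z\in Z^k}\bar B(z,3R_k)$, and let $\Omega_k:=\{S_k<\theta_{D_1\cup\dots\cup D_k}\}$. On $\{S_k<\infty\}$, the point $X^x_{S_k}$ is at distance $3R_k$ from some $z\in Z^k$. By Lemma~\ref{lem:gauss} with $s=R_k/(2L_0)$, the process then meets $D_k$ before $K_k$ with conditional probability at least $c_0$. Since it cannot enter a ball of generation $k+1$ before entering $K_k$,
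\[
\Prob(\Omega_{k+1})\leq(1-c_0)\Prob(\Omega_k).
\]
The event in the statement is contained in every $\Omega_k$, so it is null.
\end{proof}

\subsection{Completing the proof}
It remains to check that the stopper loses nothing when the barrier is changed on a null set.

\begin{lem}\label{lem:stop}
Let $|E|=0$ and let $\psi$ be an $E$-modification of a regular $\psi_0$. Then $\bar v(x;\psi)\geq\bar v(x;\psi_0)$ and $Y(x;\psi)\geq Y(x;\psi_0)$.
\end{lem}
\begin{proof}
Fix $\delta\in(0,T)$ and an open $G\supset E$ with $|G|^{1/d}\leq\delta^2$. For a controlled martingale $X$ and a stopping time $\tau\leq T$, set
\[
\tau_1:=\tau\wedge(T-\delta),\qquad\tau':=\inf\{t\geq\tau_1:X_t\notin G\}\wedge(\tau_1+\delta).
\]
If $X_{\tau'}\in E$, then $X$ has spent time $\delta$ in $G$. By \eqref{eq:krylov}, this has probability at most $C\delta$. Both $\tau$ and $\tau'$ lie in $[\tau_1,\tau_1+\delta]$, so $\E\,\mathbf d_\Lambda[(\tau,X),(\tau',X)]\leq C\sqrt\delta$. The expected payoff for $(\psi,\tau')$ thus differs from that for $(\psi_0,\tau)$ by $o(1)$ as $\delta\to0$, uniformly in $X$ and $\tau$.

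The event $\{\tau'\leq s\}$ is determined by the path up to $s$ and the events $\{\tau\leq r\}$, $r\leq s$. The construction therefore maps $\mcT^S$ into $\mcT^S$ and $\mcT^\mcR$ into $\mcT^\mcR$. Both inequalities follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $|E|=0$ and that, for each $x\notin E$, the controls avoiding $E$ are dense. Let $\psi$ be an $E$-modification of a regular $\psi_0$. Under an avoiding control the two barriers give the same payoffs, so $\underline v(x;\psi)\leq\underline v(x;\psi_0)$ by Proposition~\ref{prop:est}.c). With Theorem~\ref{thm:P} and Lemma~\ref{lem:stop}, we get
\begin{align}\label{eq:chain}
v(x;\psi_0)\leq\bar v(x;\psi)\leq\underline v(x;\psi)\leq v(x;\psi_0).
\end{align}
Such a set is thus negligible for the game.

\smallskip
\textbf{Part ii).} The first claim follows from Proposition~\ref{prop:generic} and \eqref{eq:chain}. Suppose that $E$ is closed. With $M:=\sup|\psi-\psi_0|$, the barrier
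\[
\psi_r(t,\bx):=\psi_0(t,\bx)+M\big(1-\dist(\bx(t),E)/r\big)^+
\]
is regular and dominates $\psi$. For any $u$ avoiding $E$, Theorem~\ref{thm:P} gives
\[
Y(x;\psi)\leq Y(x;\psi_r)=\underline v(x;\psi_r)\leq\sup_\tau J(x,\psi_0;u,\tau)+M\,\Prob\Big(\min_{t\leq T}\dist(X^{x,u}_t,E)<r\Big).
\]
Since $E$ is closed, the last probability tends to zero with $r$. Density of the avoiding controls yields $Y(x;\psi)\leq v(x;\psi_0)$, and Lemma~\ref{lem:stop} gives equality.

\smallskip
\textbf{Part i).} A set of dimension less than $d-2$ is polar for every nondegenerate linear image of Brownian motion. From $x\notin E$ it is therefore avoided by every step control, and \eqref{eq:chain} applies. It is also a.s.\ never met by $X^x$, since $I$ is piecewise constant. As $\Prob^\nu\ll\Prob$, the envelope is unchanged.

For the example, choose $b_1,b_2\in U$ with non-proportional covariances. There are linearly independent vectors $\xi_1,\xi_2$ at which the ratio $\xi^\top A(b_1)\xi/\xi^\top A(b_2)\xi$ takes different values. Put $\pi y:=(\xi_1\cdot y,\xi_2\cdot y)$. The covariances of $\pi X$ are uniformly elliptic and not all proportional, so case (P) applies to $\pi X$ by Remark~\ref{rem:rect}.

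Let $\Theta\subset\R^2$ be the corresponding set from Lemma~\ref{lem:gauss}, and put
\[
E':=\bigcup_{k\geq1}2^{-k}\Theta,\qquad E:=\pi^{-1}(E').
\]
The set $E'$ is $\sigma$-compact of dimension $0$, so $E$ is $\sigma$-compact of dimension $d-2$. The planar critical dimension is positive. Hence Proposition~\ref{prop:generic} provides, for each $x\notin E$, a control that avoids $E$, and $\underline v(x;\ett_E)=\bar v(x;\ett_E)=0$.

For $k$ so large that $t_k:=T-4^{1-k}\geq0$, consider the successive disjoint windows $[t_k,t_k+2\cdot4^{-k}]$. Let the stopper stop at the first time that lies in some window $k$ and at which $\pi X^x\in2^{-k}\Theta$, and at $T$ if there is none. By Lemma~\ref{lem:gauss}, each window succeeds with conditional probability at least $c_0$. The resulting time $\tau$ satisfies $X^x_\tau\in E$ almost surely under $\Prob$, and hence under every $\Prob^\nu$. So $Y(x;\ett_E)=1$.

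\smallskip
\textbf{Part iii).} Take $K$, $N$ and $B$ as constructed above, and let $x\in B$. The strategy $u\mapsto\theta_K(X^{x,u})\wedge T$ is non-anticipative, so Proposition~\ref{prop:K} gives \eqref{eq:K}.

By Proposition~\ref{prop:generic}, some control avoids $N\setminus K=\bigcup_kD_k$. Both game values in \eqref{eq:NK} therefore vanish. In the dual game take $\tau:=\theta_N(X^x)\wedge T$. By Lemma~\ref{lem:screen}, $X^x_\tau\in N\setminus K$ a.s.\ on $\{\theta_K\leq T\}$, under $\Prob$ and hence under each $\Prob^\nu$. Since $X^x$ is a controlled martingale under $\Prob^\nu$, Proposition~\ref{prop:K} gives
\[
Y(x;\ett_{N\setminus K})\geq\inf_{\nu\in\mcV}\Prob^\nu(\theta_K(X^x)\leq T)\geq1-\eps.
\]

Finally, let $u^*$ avoid $N\setminus K$ from $x=0$. Each $D_k$ is compact and lies in the interior of $K_{k-1}\setminus K_k$. We can thus choose a smooth $\chi_k:\R^d\to[0,1]$, equal to $1$ on $D_k$ and supported in $K_{k-1}\setminus K_k$, whose support is met by $X^{0,u^*}$ during $[0,T]$ with probability at most $\eps2^{-k}$.

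The supports are disjoint and locally finite outside $K$. Hence $\psi:=\sum_k\chi_k$ is $[0,1]$-valued, lower semicontinuous and smooth outside $K$. The control $u^*$ shows that $\underline v(0;\psi)\leq\eps$, while $\psi\geq\ett_{N\setminus K}$ gives $Y(0;\psi)\geq1-\eps$.
\end{proof}

\end{document}
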